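# Gaussian Autoregressive Bandits Need Not Be Indexable

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner whose options change over time must decide when to look again at an option it has set aside. A standard model of this decision is the restless bandit whose arms are Gaussian autoregressive processes, observed only when played. Whether such arms are indexable, so that Whittle's index policy is defined, has been an open question. We show that, for every level of observation noise, indexability fails whenever the autocorrelation and the discount factor are both close enough to one. The optimal action in a single state can alternate arbitrarily often as the price of playing rises, and it need not be monotone in the posterior mean.

The failure has a cost. There are instances on which every deterministic index policy has nearly 5/4 times the least possible regret, and every randomised one nearly 19/16 times.

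The proof rests on an asymptotic solution of the one-armed problem for a slowly declining arm. In the regime we study, that arm is played when its predicted mean passes one of a sequence of *checkpoints*, which form an orbit of the map $x\mapsto x-x^2/4$.

## 1 Introduction

We study three questions about an arm whose mean reward follows a Gaussian autoregression in discrete time. The first is whether the arm has a Whittle index (Theorem 1). The second is whether some other index could be nearly optimal (Theorem 2). The third is what the optimal policy does instead (Theorem 3).

We give the model in Section 1.1 and take the questions in turn in Sections 1.2 to 1.4. Section 1.5 explains the mechanism behind the answers, and Section 1.6 outlines the proofs.

### 1.1 Bandit Model

The arm has a hidden quality $X_t$ and a reward $Z_t$, given for $t=0,1,\dots$ by
$$X_{t+1}=\varphi X_t+\xi_{t+1},\qquad Z_t=X_t+\zeta_t .$$
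Here $X_0$ is Gaussian, $\xi_t\sim\mathcal N(0,1)$ and $\zeta_t\sim\mathcal N(0,\sigma^2)$, all independent. The parameters $\varphi\in(0,1)$ and $\sigma^2\ge0$ are known. Any other long-run mean and innovation variance reduce to these by a change of units.

At each time the learner either *plays* ($a_t=1$) or *rests* ($a_t=0$). If it plays, it pays a price $\lambda\in\mathbb R$ and it receives and observes $Z_t$. If it rests, it receives and observes nothing. The price can also be read as the reward of a competing safe arm. The learner maximises $\mathbb E\sum_t\beta^ta_t(X_t-\lambda)$, where $\beta\in(0,1)$.

Given the past, $X_t$ has a law $\mathcal N(\mu,v)$, and we call $(\mu,v)\in\mathbb R\times[1,\infty)$ the *state*. A play reduces the variance to $p(v):=v\sigma^2/(v+\sigma^2)$ and gives a posterior mean $M\sim\mathcal N(\mu,v-p(v))$. So the value function is $V=\max\{Q_0,Q_1\}$, where
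$$
\begin{aligned}
Q_0(\mu,v)&=\beta V(\varphi\mu,\varphi^2v+1),\\
Q_1(\mu,v)&=\mu-\lambda+\beta\,\mathbb E\,V(\varphi M,\varphi^2p(v)+1).
\end{aligned}\tag{1}
$$

Arms of this kind are used in studies of human exploration (Daw et al., 2006), in channel selection (Kuhn and Nazarathy, 2017) and in the theory of non-stationary bandit learning (Liu, Van Roy and Xu, 2023). Slivkins and Upfal (2008) and Chen, Golrezaei and Bouneffouf (2023) give regret bounds for closely related arms.

### 1.2 Indexability

Whittle (1988) proposed to schedule many arms by finding, for each arm, the price at which resting becomes optimal, and playing the arms for which that price is highest. The proposal needs the following property.

**Definition.** The arm is **indexable** if, whenever resting is optimal in a state at some price, it is optimal in that state at every higher price.

Finite-state arms without this property have been known since Whittle's paper. Positive results for partially observed arms mostly concern two-state chains, observed exactly (Liu and Zhao, 2010) or, under restrictions on the parameters, with errors (Meshram, Manjunath and Gopalan, 2018; Liu, Weber and Zhang, 2021). There are also positive results for Gaussian arms whose cost depends only on the posterior variance (Le Ny, Feron and Dahleh, 2011). In that setting the state evolves deterministically, and there is no conflict between exploration and exploitation.

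The closest work is that of Kuhn, Mandjes and Nazarathy (2014), who studied the Whittle index of the present arm for $\sigma^2=0$ without a proof of indexability. To our knowledge, the question has remained open: *is the Gaussian autoregressive arm always indexable?* A related question is whether a higher mean, at the same variance, always favours playing. Both answers are negative.

**Theorem 1.** *Suppose $\sigma^2\ge0$ and $m$ is a positive integer. There is an $\varepsilon>0$ such that the following hold for all $\beta,\varphi\in(1-\varepsilon,1)$.*

1. *There are a state $(\mu,v)$ and prices $\lambda_1<\dots<\lambda_{2m}$ such that the unique optimal action in that state at price $\lambda_i$ is to rest for odd $i$ and to play for even $i$. In particular, the arm is not indexable.*
2. *There are a price $\lambda$ and means $\mu_1>\dots>\mu_{2m}$ such that the unique optimal action in state $(\mu_i,v)$ is to rest for odd $i$ and to play for even $i$.*

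The theorem follows from Theorem 3 and Proposition 5, as shown in Section 7. There we also show that such states can be reached from any initial state.

### 1.3 The Cost of Using an Index

Theorem 1 leaves open the possibility that the two actions are almost equally good wherever indexability fails. So our second question is: *can some index policy be nearly optimal at every price?*

An *index policy* computes a number $I_t$ from the history and the parameters of the arm, without using $\lambda$. It plays if $I_t>\lambda$ and rests if $I_t<\lambda$. It is *randomised* if it also uses an independent random seed. Upper-confidence-bound rules are deterministic index policies, and Thompson sampling is a randomised one. The *regret* of a policy is its shortfall against a learner who always sees $X_t$, namely
$$\mathbb E\sum_{t\ge0}\beta^t\big[(X_t-\lambda)^+-a_t(X_t-\lambda)\big].$$

**Theorem 2.** *Suppose $\sigma^2\ge0$ and $\delta>0$. There is an $\varepsilon>0$ such that, whenever $1-\varepsilon<\beta\le\varphi<1$, there are an initial state and two prices with the following property. For every deterministic index policy, the regret at one of the two prices is at least $5/4-\delta$ times the least possible regret at that price. For randomised index policies the same holds with $19/16-\delta$.*

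The proof is given in Section 7.

### 1.4 Optimal Policies for a Declining Arm

Put $Y_t:=X_t-\lambda$ and $\theta:=(1-\varphi)\lambda$. Then
$$Y_{t+1}=\varphi Y_t-\theta+\xi_{t+1},\tag{2}$$
and a play earns $Y_t$ on average. We write the state as $(y,v)$, where $y=\mu-\lambda$. The *declining arm* is the model obtained by fixing $\theta>0$ and setting $\beta=\varphi=1$. Its quality is a random walk with drift $-\theta$. Let $R(y,v)$ be its least possible regret.

Our third question is: *when should a slowly declining arm be played?* The relevant units of distance and time are
$$D:=L/\theta\quad\text{and}\quad N:=L/\theta^2,\qquad\text{where }L:=\log(1/\theta).$$
We say that a state $(y,v)$, depending on $\theta$, *has limit* $(x,u)$ if $-y/D\to x$ and $v/N\to u$ as $\theta\to0$ along a sequence. Resting for $sN$ steps adds $s$ to both $x$ and $u$. So $x-u$ is the scaled distance below the price at which the arm was last seen.

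Let $\psi(x):=x-x^2/4$, which is increasing on $[0,2]$, and define
$$c_0:=2,\qquad c_{j+1}:=\psi(c_j),\qquad F_j:=c_1+\dots+c_j,\qquad F_0:=0.$$
The *checkpoints* $c_1=1$, $c_2=3/4$, $c_3=39/64,\dots$ decrease to zero. The next theorem says that the arm should be played exactly when it has passed a checkpoint since it was last seen.

**Theorem 3.** *Suppose $\sigma^2\ge0$ is fixed and a state of the declining arm has limit $(x,u)$, where $c_{j+1}<x<c_j$ for some $j\ge0$.*

1. *If $x-u>c_{j+1}$, then $R/D\to F_j$, and resting is the unique optimal action for all small $\theta$.*
2. *If $x-u<c_{j+1}$, then $R/D\to x+F_j$, and playing is the unique optimal action for all small $\theta$.*

**Proof.** Combine Propositions 11 and 15. ∎

### 1.5 Intuitive Guide to the Proof

While the arm rests, it may rise above the price unnoticed. In scaled state $(x,u)$, the reward missed over $N$ steps is roughly $\theta^{x^2/(2u)-3}$, whereas one exploratory play costs about $xD$. So the missed reward is negligible when $u<x^2/4$ and overwhelming when $u>x^2/4$.

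This creates a deadline. An arm last seen at distance $\alpha<1$ must be played again before it reaches distance $\psi^{-1}(\alpha)$. An arm seen beyond distance 1 can be abandoned.

Plays become more expensive as the arm declines. So the last look should be taken just past distance 1, the look before it just past $\psi(1)=3/4$, and so on. An arm seen at distance $0.8$ is therefore left for about $0.2N$ steps, and an arm seen at distance $0.9$ for about $0.1N$ steps. Raising the price turns the first situation into the second, so it brings the next play forward. An indexable arm cannot behave in this way.

Two points need care. The arm occasionally rises when it is expected to fall, so we need a regret bound that holds wherever it is found. Also, delaying a play by one step costs only about $\theta$, which is far below the scale $D$ of the argument above. Identifying the optimal action in a given state therefore needs a finer comparison.

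### 1.6 Structure of the Paper

Section 2 shows that the declining arm is a limit of autoregressive arms. For the declining arm, we then estimate the reward missed while resting (Section 3), bound the regret uniformly (Section 4), find its limit (Section 5) and estimate the cost of delaying a play (Section 6). Section 7 returns to the autoregressive arm, and Section 8 lists open questions.

## 2 Reduction to the Declining Arm

In this section we treat $\omega=(\beta,\varphi,\theta)$ in (2) as a free parameter. For infinite horizons we require either $\beta,\varphi<1$, or $\beta=\varphi=1$ and $\theta>0$. The main result, Proposition 5, shows that values are continuous at the second kind of parameter.

Let $A(y,v):=\sum_t\beta^t\mathbb EY_t^+$ be the value of a learner who always sees $Y_t$. For the declining arm and $0<\gamma<2$,
$$\max\{\mathbb P(Y_t>0),\ \gamma\theta\,\mathbb EY_t^+\}\le\mathbb Ee^{\gamma\theta Y_t}
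=\exp\!\big(\gamma\theta y+\tfrac12\gamma^2\theta^2v-\gamma(1-\tfrac\gamma2)\theta^2t\big).\tag{3}$$
So $A$ is finite in that case too. The regret of a policy is $A$ minus its value, which equals
$$\mathbb E\sum_t\beta^t\big(a_tY_t^-+(1-a_t)Y_t^+\big).\tag{4}$$
Write $V_T$ and $Q_{a,T}$ for the optimal values over a horizon of $T$ steps.

**Lemma 4.** *The functions $V_T$ and $Q_{a,T}$ are jointly continuous in $(\omega,y,v)$, convex in $y$ and non-decreasing in $v$. For fixed $\omega$, they increase to $V$ and $Q_a$, locally uniformly in $(y,v)$.*

**Proof.** We use induction on $T$, from $V_0=0$, in the finite-horizon form of (1). Each step preserves convexity in $y$ and adds at most one to the Lipschitz constant in $y$. Joint continuity follows by dominated convergence. Both $p(v)$ and $v-p(v)$ are non-decreasing, and the Gaussian average of a convex function is non-decreasing in the variance. This gives monotonicity in $v$.

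Resting for ever earns zero, so the values increase with $T$. They fall short of the infinite-horizon values by at most $\sum_{t\ge T}\beta^t\mathbb EY_t^+$, which tends to zero locally uniformly. ∎

By monotone convergence, the dynamic programming equations also hold for the declining arm.

**Proposition 5.** *Suppose $\theta>0$ is fixed and $\omega=(\beta,\varphi,\theta')\to(1,1,\theta)$ with $\beta,\varphi<1$. Then $Q_0$ and $Q_1$ converge to those of the declining arm, locally uniformly in $(y,v)$. If also $\beta\le\varphi$, then the same holds for $A$.*

**Proof.** By Lemma 4, it suffices to control the error of truncation at time $T$. Let $\varrho:=e^{-\theta^2/5}$ and $G(z):=\kappa e^{\theta z}$, where $\kappa$ is so large that $z+2\le(1-\varrho)G(z)$ for all $z$. We may assume that $\theta'\ge0.9\,\theta$. Now
$$\mathbb E[G(Y_{t+1})\mid Y_t=z]=G(z)\exp\!\big(-\theta(1-\varphi)z-\theta\theta'+\theta^2/2\big).$$
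This is increasing in $z$, and it is at most $\varrho G(z)$ for $z\ge z_*:=-\theta/(5(1-\varphi))$. So for all $z$ it is at most $\varrho G(z)+\Delta$, where $\Delta:=G(z_*)$. As $\Delta/(1-\varphi)\to0$, we may assume that $\Delta\le1-\varrho$.

Let $H$ be the mean of $G(Y_t)$ given the current state, and let $H'$ be the corresponding quantity in the next state. After a rest, $H'$ is deterministic and $H'-1\le\varrho(H-1)$. After a play, $\mathbb EH'\le\varrho H+\Delta$, so
$$y+\mathbb EH'\le(1-\varrho)H-2+\varrho H+\Delta\le H-1.$$
By induction, $V_T\le(H-1)^+$ for every $T$. Hence $0\le V\le H$.

The law of $Y_T$ does not depend on the policy. Therefore
$$0\le Q_a-Q_{a,T}\le\mathbb EG(Y_T)\le\varrho^T\,\mathbb EG(Y_0)+\frac{\Delta}{1-\varrho}.$$
Letting $\omega$ converge and then $T\to\infty$ proves the first claim. If $\beta\le\varphi$, then $z^+\le G(z)$ gives
$$\sum_{t\ge T}\beta^t\mathbb EY_t^+\le\frac{\varrho^T\,\mathbb EG(Y_0)}{1-\varrho}+\frac{\Delta}{(1-\varrho)(1-\varphi)},$$
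and the second claim follows in the same way. ∎

## 3 The Reward Missed While Resting

Sections 3 to 6 concern the declining arm, with $\sigma^2$ fixed and $\theta\to0$. Here we express the regret in terms of the time of the first play, and we locate the deadline of Section 1.5.

We often use the identities $D=\theta N$ and $D^2=LN$. The letters $b$ and $C$ denote positive constants that do not depend on $\theta$ and may change between occurrences. An $o(\cdot)$ estimate that holds for every state with a limit in a given compact set holds uniformly over that set, as one sees by passing to a subsequence.

Let $n_v$ be the density of $\mathcal N(0,v)$, and let $g(y,v):=\mathbb EY^+$ for $Y\sim\mathcal N(y,v)$. Then $\mathbb EY^-=g(-y,v)=g(y,v)-y$ and $\partial g/\partial v=n_v(y)/2$. For $y\le0$, we have the elementary bounds
$$\mathbb P(Y>0)\le e^{-y^2/(2v)},\qquad \sqrt v\;n_1\!\big(|y|/\sqrt v+2\big)\le g(y,v)\le\sqrt v\,e^{-y^2/(2v)}.\tag{5}$$

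Put $R_a:=A-Q_a$, so that $R=\min\{R_0,R_1\}$. By (4),
$$R_1(y,v)=g(-y,v)+\mathbb E\,R(M-\theta,p(v)+1),\qquad M\sim\mathcal N(y,v-p(v)).\tag{6}$$
The least regret of a policy that first plays at time $k$ is
$$J_k(y,v):=W_k(y,v)+R_1(y-\theta k,v+k),\qquad W_k(y,v):=\sum_{t<k}g(y-\theta t,v+t).$$
We set $J_\infty:=W_\infty=A$. Nothing is observed before the first play, so
$$R=\min_{0\le k\le\infty}J_k,\qquad R_0=\min_{1\le k\le\infty}J_k.$$
The minima are attained, because (6) gives
$$J_k(y,v)\ge\theta k-y\qquad\text{for finite }k.\tag{7}$$

**Lemma 6.** *Suppose $(y,v)$ has limit $(x,u)$ with $x>0$. Let $\alpha:=x-u$, and let $k$ depend on $\theta$.*

1. *If $x+k/N\to x'\le2$ and $\psi(x')<\alpha$, then*
$$W_k=o(D),\qquad\sum_{t<k}\mathbb P(Y_t>0)=o(1),\qquad g(y-\theta k,v+k)=o(\theta).$$
2. *If $\alpha>1$, then $W_\infty=o(D)$ and $\sum_{t\ge0}\mathbb P(Y_t>0)=o(1)$.*
3. *If $\psi(z)>\alpha$ for some $z$ with $x<z<\liminf(x+k/N)$, then $W_k/D\to\infty$.*

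**Proof.** Let $x_t:=(\theta t-y)/D$ and $u_t:=(v+t)/N$. The difference $x_t-u_t$ does not depend on $t$ and tends to $\alpha$. So
$$u_t=x_t^2/4+\psi(x_t)-\alpha+o(1),\qquad \exp\!\Big(-\frac{(y-\theta t)^2}{2(v+t)}\Big)=\theta^{x_t^2/(2u_t)}.$$

*Claim 1.* As $\psi$ is increasing on $[0,2]$, we have $x_t^2/(2u_t)\ge2+b$ for all $t\le k$ when $\theta$ is small. By (5), $\mathbb P(Y_t>0)\le\theta^{2+b}$ and $\mathbb EY_t^+=O(\sqrt L\,\theta^{1+b})$ for these $t$. The three estimates follow, as $k=O(L\theta^{-2})$.

*Claim 2.* Choose $\gamma<2$ with $\gamma x-\gamma^2u/2>2$. The sum over $t$ of the right-hand side of (3) is then $O(\theta^b)$, which gives both estimates.

*Claim 3.* There are order $N$ times $t<k$ at which $x_t$ is so close to $z$ that $u_t$ is bounded away from zero and $x_t^2/(2u_t)\le2-b$. By (5), each contributes at least $\theta^{1-b+o(1)}$ to $W_k$. Hence $W_k\ge\theta^{-1-b+o(1)}$. ∎

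## 4 A Uniform Bound on the Regret

Call a state *fresh* if $1\le v\le1+\sigma^2$. The state after any play is fresh. Proposition 8 bounds the regret from all fresh states at once, which lets us neglect events of probability $O(\theta^b)$. Its proof rests the arm for a time proportional to its squared distance below the price, an idea used by Slivkins and Upfal (2008).

**Lemma 7.** *Suppose $\theta\le1$, $v\ge1$ and $z\in\mathbb R$. Then $\sum_{t\ge0}n_{v+t}(z+\theta t)\le2/\theta$.*

**Proof.** Put $a:=z-\theta v$ and $f(s):=n_s(a+\theta s)$, so that the sum is $\sum_tf(v+t)$. The derivative of $\log f$ is $(a^2-s-\theta^2s^2)/(2s^2)$, so $f$ is unimodal. Also, $f(s)\le1$ for $s\ge1$. The sum is therefore at most $1+\int_0^\infty f$. This standard integral equals $\theta^{-1}e^{-\theta(a+|a|)}\le1/\theta$. ∎

**Proposition 8.** *Suppose $\theta$ is small. Then all fresh states $(y,v)$ and $(y,v')$ satisfy*
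$$R(y,v)\le CLD,\qquad|R(y,v)-R(y,v')|\le CLD\,|v-v'|.$$

**Proof.** Let $h:=\sqrt{20(2+\sigma^2)L}$ and
$$\ell(z):=\frac{\mathbf 1\{-4D\le z\le0\}}{\max\{|z|,h\}}.$$
We define a policy that runs in cycles, each starting from a fresh state $(y,v)$. Within a cycle, time is counted from its start and expectations are conditional on the past.

*Case 1: $y\ge-h$.* The policy plays at once, which ends the cycle. The law of $Y_0$ given $Y_0\le0$ is stochastically increasing in $y$, as the Gaussian location family has monotone likelihood ratio. Comparing with $y=-h$ gives
$$\mathbb E[Y_0^-\mid Y_0\le0]\le2h,\qquad\mathbb P(Y_0\ge-2h\mid Y_0\le0)\ge\tfrac12 .$$
So the regret of the cycle is
$$\mathbb EY_0^-\le4h\,\mathbb P(-2h\le Y_0\le0)\le8h^2\,\mathbb E\ell(Y_0).$$

*Case 2: $-2D\le y<-h$.* The policy rests for $k:=\lfloor y^2/h^2\rfloor$ steps and then plays, which ends the cycle. We have
$$k\le N,\qquad\theta k\le|y|/20,\qquad v+k\le y^2/(20L).$$
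By (5), $\mathbb EY_t^+\le|y|\theta^{10}$ for $t\le k$. So the regret of the cycle is $W_{k+1}+|y|+\theta k\le2|y|$. For each $t\le k$, the event $2y\le Y_t\le0$ has probability at least $1/2$. Hence
$$\sum_{t\le k}\mathbb E\ell(Y_t)\ge\frac{k+1}{4|y|}\ge\frac{|y|}{4h^2},$$
and the regret of the cycle is at most $8h^2\sum_{t\le k}\mathbb E\ell(Y_t)$.

*Case 3: $y<-2D$.* The policy rests for ever. By (3) with $\gamma=1$, its regret is $O(1/\theta)$.

Case 3 occurs at most once. Summing over cycles and using Lemma 7 gives
$$R(y,v)\le8h^2\sum_{t\ge0}\mathbb E\ell(Y_t)+O(1/\theta)\le\frac{16h^2}{\theta}\Big(1+\log\frac{4D}h\Big)+O(1/\theta)=O(LD).$$

For the second claim, let $v<v'$. Lemma 4 shows that $V$ is non-decreasing in the variance. So Lemma 7 and the formula for $\partial g/\partial v$ give
$$R(y,v')-R(y,v)\le A(y,v')-A(y,v)\le(v'-v)/\theta .$$
In the other direction, view a policy as a map from observation histories to actions. By (4), its regret given $Y_0$ is non-negative. As $n_v\le\sqrt{v'/v}\;n_{v'}$, it follows that $R(y,v)\le\sqrt{v'/v}\,R(y,v')$. By the first claim, this is at most $R(y,v')+CLD(v'-v)$. ∎

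## 5 Checkpoints and the Limiting Regret

We now find the limit of $R/D$, which also shows where resting is optimal. For $x>0$, let $r_-(x)$ and $r_+(x)$ be the infimum and supremum of the limit points of $R/D$ over all fresh states with limit $(x,0)$. Two lemmas turn the dynamic program into inequalities for these functions, and Proposition 11 solves them.

**Lemma 9.** *Suppose $(y,v)$ has limit $(x,u)$ with $x>0$. Then*
$$x+r_-(x)\le\liminf R_1/D\le\limsup R_1/D\le x+r_+(x).$$

**Proof.** We use (6). As $\sqrt v=o(D)$, we have $g(-y,v)/D\to x$. For fixed $\eta>0$,
$$\mathbb P(|M-y|>\eta D)\le2e^{-\eta^2D^2/(2v)}=O(\theta^b).\tag{8}$$
By Proposition 8, this event contributes $o(D)$ to the expectation in (6). Off this event, the next state is fresh and its scaled distance is within $\eta+o(1)$ of $x$. Let $\theta\to0$ and then $\eta\to0$. ∎

**Lemma 10.** *Suppose $(y,v)$ has limit $(x,u)$, where $0<x<c_i$ and $x-u<c_{i+1}$ for some $i\ge0$. Suppose also that $J_k=O(D)$ and $x+k/N\to x'\in[x,\infty]$. Then*
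$$x'<c_i\qquad\text{and}\qquad\liminf J_k/D\ge x'+r_-(x').$$

**Proof.** As $\psi(c_i)=c_{i+1}>x-u$, some $z\in(x,c_i)$ has $\psi(z)>x-u$. If $x'\ge c_i$, then Claim 3 of Lemma 6 contradicts $J_k=O(D)$. The second inequality follows from Lemma 9, applied to the state $(y-\theta k,v+k)$. ∎

**Proposition 11.** *Suppose $(y,v)$ has limit $(x,u)$ and $j\ge0$.*

1. *If $c_{j+1}<x-u$ and $x\le c_j$, then $\limsup R/D\le F_j$.*
2. *If $c_{j+1}\le x<c_j$, then $\liminf R/D\ge F_j$.*
3. *If $c_{j+1}<x<c_j$, then $R_1/D\to x+F_j$.*

*In particular, if $c_{j+1}<x-u$ and $x<c_j$, then $R/D\to F_j$ and $R_0<R_1$ for small $\theta$.*

**Proof.** *Claim 1.* We use induction on $j$. For $j=0$, Claim 2 of Lemma 6 gives $R\le J_\infty=o(D)$.

For $j\ge1$, choose $x'\in(c_j,c_{j-1})$ so close to $c_j$ that $\psi(x')<x-u$. Let $k:=\lfloor(x'-x)N\rfloor$. Claim 1 of Lemma 6, Lemma 9 and the induction hypothesis give
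$$\limsup J_k/D\le x'+r_+(x')\le x'+F_{j-1}.$$
Letting $x'\downarrow c_j$ proves the claim. It also shows that $r_+$, and hence $r_-$, is finite on $(0,2]$.

*Claim 2.* Let $\rho_j$ be the infimum of $r_-$ on $[c_{j+1},c_j)$. As $R\ge0$, the claim holds for $j=0$, and $\rho_0\ge0$.

Let $j\ge1$. We may assume that $\liminf R/D$ is finite. Take an optimal $k$, and pass to a subsequence along which this lower limit is attained and $x+k/N\to x'$. Lemma 10 with $i=j-1$ shows that $x'$ lies in $[c_{j+1},c_j)$ or in $[c_j,c_{j-1})$, and that
$$\liminf R/D\ge\min\{c_{j+1}+\rho_j,\ c_j+\rho_{j-1}\}.\tag{9}$$
Applying (9) to fresh states shows that $\rho_j$ is at least its right-hand side. As $\rho_j$ is finite and $c_{j+1}>0$, we obtain $\rho_j\ge c_j+\rho_{j-1}$. Hence $\rho_j\ge F_j$ for every $j$, and (9) proves the claim.

*Claim 3.* Claims 1 and 2 give $r_-(x)=r_+(x)=F_j$. Now apply Lemma 9. ∎

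## 6 The Cost of Delaying a Play

It remains to show that playing is strictly optimal once a checkpoint has been passed. A delay of one step makes the play itself dearer by about $\theta$. Lemmas 12 to 14 show that it saves only $o(\theta)$ afterwards, and Proposition 15 draws the conclusion.

**Lemma 12.** *Suppose $(y,v)$ has limit $(x,u)$, where $u>0$ and $c_{j+1}\le x<c_j$. If $R_1(y,v)/D\to x+F_j$, then*
$$R_1(y,v+1)-R_1(y,v)=o(\theta).$$

**Proof.** Let $S(z):=R(z-\theta,p(v)+1)/D-F_j$, and let $M$ be as in (6). The hypothesis gives $\mathbb ES(M)\to0$.

Choose $\eta>0$ with $[x-\eta,x+\eta]\subset(c_{j+2},c_j)$. Proposition 11 gives $-o(1)\le S(z)\le2$, uniformly for $|z-y|\le\eta D$. By (8) and Proposition 8, the remaining values of $M$ contribute $o(1)$ to both $\mathbb E|S(M)|$ and $\mathbb ES(M)^2$. So the negative part of $S(M)$ has vanishing mean. It follows that $\mathbb E|S(M)|\to0$, and then that
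$$\mathbb ES(M)^2\to0.\tag{10}$$

Replacing $v$ by $v+1$ changes (6) in three ways.

First, $g(-y,v)$ changes by at most $v^{-1/2}=O(\theta/\sqrt L)$.

Second, the variance $w:=v-p(v)$ of $M$ changes to some $w'\in[w,w+1]$. A Gaussian integral gives
$$\int\frac{(n_{w'}-n_w)^2}{n_w}=\big(1-(w'/w-1)^2\big)^{-1/2}-1=O(N^{-2}).$$
By (10) and the Cauchy–Schwarz inequality, $D\,\mathbb ES(M)$ changes by $o(D/N)=o(\theta)$.

Third, the variance of the next state changes by $p(v+1)-p(v)\le\sigma^4/v^2$. By Proposition 8, the effect is $O(LD/N^2)=o(\theta)$. ∎

**Lemma 13.** *Suppose $(y,v)$ is fresh and has limit $(x,0)$, where $c_{j+1}<x<c_j$. Then*
$$R(y,v)\le R(y-\theta,v)+o(\theta).$$

**Proof.** Let $k$ be an optimal time of first play from $(y-\theta,v)$. Probabilities below refer to the process started from $(y,v)$. We use the inequality $z^+-(z-\theta)^+\le\theta\,\mathbf 1\{z>0\}$.

Say $j=0$. Then $R(y-\theta,v)=o(D)$, so (7) forces $k=\infty$. Claim 2 of Lemma 6 gives
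$$R(y,v)-R(y-\theta,v)\le A(y,v)-A(y-\theta,v)\le\theta\sum_{t\ge0}\mathbb P(Y_t>0)=o(\theta).$$

Say $j\ge1$. By Proposition 11, $J_k(y-\theta,v)/D\to F_j$. So by Lemma 10, every limit point $x'$ of $x+k/N$ satisfies $x'<c_{j-1}$ and $x'+r_-(x')\le F_j$. Claim 2 of Proposition 11 excludes both $x'<c_j$ and $x'>c_j$. Hence the state
$$(\tilde y,\tilde v):=(y-\theta(k+1),\ v+k)$$
has limit $(c_j,c_j-x)$.

We have $R_1(\tilde y,\tilde v)\le J_k(y-\theta,v)$, and Lemma 9 gives the matching lower limit. So $R_1(\tilde y,\tilde v)/D\to c_j+F_{j-1}$, and Lemma 12 applies to this state with $j-1$ in place of $j$.

From $(y,v)$, consider playing first at time $k+1$. This gives
$$
\begin{aligned}
R(y,v)-R(y-\theta,v)&\le J_{k+1}(y,v)-J_k(y-\theta,v)\\
&\le\theta\sum_{t<k}\mathbb P(Y_t>0)+g(y-\theta k,v+k)+\big[R_1(\tilde y,\tilde v+1)-R_1(\tilde y,\tilde v)\big].
\end{aligned}
$$
The first two terms are $o(\theta)$ by Claim 1 of Lemma 6, as $\psi(c_j)<x$. The last is $o(\theta)$ by Lemma 12. ∎

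**Lemma 14.** *Suppose $(y,v)$ has limit $(x,u)$, where $u>0$ and $c_{j+1}<x<c_j$. Then*
$$R_1(y-\theta,v+1)-R_1(y,v)\ge(1-o(1))\,\theta .$$

**Proof.** By Claim 3 of Proposition 11 and Lemma 12, we may replace $R_1(y-\theta,v+1)$ by $R_1(y-\theta,v)$. Let $B(z):=R(z-\theta,p(v)+1)$. Then (6) gives
$$R_1(y-\theta,v)-R_1(y,v)\ge\theta\,\mathbb P(Y_0\le0)+\mathbb E[B(M-\theta)-B(M)].$$
The first term is $(1-o(1))\theta$.

Choose $\eta>0$ with $[x-\eta,x+\eta]\subset(c_{j+1},c_j)$. On the event $|M-y|\le\eta D$, Lemma 13 gives $B(M-\theta)-B(M)\ge-o(\theta)$ uniformly.

For the complementary event, put $w:=v-p(v)$ and $f(z):=n_w(z-y)\mathbf 1\{|z-y|>\eta D\}$. The function $f$ has total variation $4n_w(\eta D)=O(N^{-1/2}\theta^b)$. So Proposition 8 gives
$$\Big|\int(B(z-\theta)-B(z))f(z)\,dz\Big|=\Big|\int B(z)(f(z+\theta)-f(z))\,dz\Big|\le CLD\cdot\theta\cdot N^{-1/2}\theta^b .$$
This is $O(L^{3/2}\theta^{1+b})=o(\theta)$. ∎

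**Proposition 15.** *Suppose $(y,v)$ has limit $(x,u)$, where $x-u<c_{j+1}<x<c_j$. Then $R_1<R_0$ for small $\theta$, and $R/D\to x+F_j$.*

**Proof.** Note that $u>0$, and that $J_0/D=R_1/D\to x+F_j$ by Proposition 11. Suppose that along a subsequence there is a $k\in\{1,2,\dots,\infty\}$ with $J_k\le J_0$. We may assume that $x+k/N\to x'$.

Lemma 10 with $i=j$, together with Proposition 11, gives $x'<c_j$ and $x'+F_j\le x+F_j$. Hence $k=o(N)$. So Lemma 14 applies uniformly to the states $(y-\theta t,v+t)$ with $t<k$. For small $\theta$, summing it over $t$ gives
$$J_k\ge R_1(y-\theta k,v+k)\ge J_0+k\theta/2,$$
which is a contradiction. ∎

## 7 Consequences for the Autoregressive Arm

In both proofs below, we first fix a small $\theta$ at which certain strict inequalities hold for the declining arm. Proposition 5 then carries them over to $\beta,\varphi<1$.

**Proof of Theorem 1.** Let $u:=c_m^2/8$, so that $c_j-c_{j+1}\ge2u$ for $0\le j\le m$. Define $x_1<\dots<x_{2m}$ by
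$$x_{2i-1}:=c_{m+1-i}-u/2,\qquad x_{2i}:=c_{m+1-i}+u/2\qquad(1\le i\le m).$$
For odd $i$, the interval $[x_i-u,x_i]$ contains no checkpoint. For even $i$, it contains exactly one, at its midpoint.

By Theorem 3, we can fix $\theta$ so small that $uN>1+\sigma^2$ and that, on the rectangle
$$|y+x_iD|\le1,\qquad uN\le v\le uN+1,$$
the declining arm has $Q_1<Q_0$ for odd $i$ and $Q_1>Q_0$ for even $i$. By continuity, $|Q_1-Q_0|$ is bounded away from zero on these rectangles.

For Claim 1, take $v:=uN$, $\mu:=\theta/(1-\varphi)$ and $\lambda_i:=\mu+x_iD$. At price $\lambda_i$ the shifted state is $(-x_iD,v)$. The drift parameter in (2) is $\theta+(1-\varphi)x_iD$, which tends to $\theta$ as $\varphi\to1$. By Proposition 5, the signs of $Q_1-Q_0$ on the rectangles persist for all $\beta,\varphi$ close enough to one.

For Claim 2, take $\lambda:=\theta/(1-\varphi)$ and $\mu_i:=\lambda-x_iD$, and argue in the same way. ∎

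**Remark.** The proof gives Claim 1, with the same prices, at every state whose mean is within one of $\theta/(1-\varphi)$ and whose variance lies in $[uN,uN+1]$. From any initial state, one play followed by a suitable number of rests reaches this set with positive probability. Indeed, the mean after the play has a positive density everywhere. The variance then rises from at most $1+\sigma^2$, in steps of at most one, towards $1/(1-\varphi^2)$, which exceeds $uN+1$ for $\varphi$ near one.

The states and prices do not depend on $\beta$. So the alternation also persists, with a margin bounded away from zero, as $\beta\to1$ with $\varphi$ fixed.

**Proof of Theorem 2.** Let $0<\eta<1/12$, and put
$$x_1:=\tfrac34+\eta,\qquad x_2:=1-\eta,\qquad s_i:=(-x_iD,1),\qquad K:=\lfloor(\tfrac14-2\eta)N\rfloor .$$
For small $\theta$, the declining arm satisfies
$$|R(s_i)-D|<\eta D,\qquad\min_{k\le K}J_k(s_1)>\tfrac74D,\qquad\min_{K<k\le\infty}J_k(s_2)>(\tfrac54-4\eta)D.\tag{11}$$
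The first inequality follows from Proposition 11 with $j=1$. The second follows from Claim 3 of that proposition, as the play occurs at a scaled distance in $[\frac34+\eta,1-\eta]$. The third follows from (7) for finite $k$, and from Claim 3 of Lemma 6 with $z=2$ for $k=\infty$. Fix such a $\theta$.

Start the autoregressive arm in state $(\mu,1)$ with $\mu:=\theta/(1-\varphi)$, and let $\lambda_i:=\mu+x_iD$. The least regret with a first play at time $k$ is $A-\beta^kQ_1$, where $Q_1$ is evaluated at the state reached after $k$ rests. The least regret with no play up to time $K$ is $A-\beta^KQ_0$, where $Q_0$ is evaluated after $K$ rests. So (11) involves finitely many quantities, each of which converges by Proposition 5. Thus (11) also holds for the autoregressive arm when $\beta\le\varphi$ are close enough to one.

Now run an index policy at both prices with the same seed. Until its first play, it computes the same indices in both runs. As $\lambda_1<\lambda_2$, its first play at price $\lambda_1$ is no later than its first play at price $\lambda_2$.

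Let $q$ be the probability that it plays by time $K$ at price $\lambda_1$. At price $\lambda_2$, it then rests through time $K$ with probability at least $1-q$. Conditioning on the seed and using (11), its regrets at the two prices are at least
$$(1+\tfrac34q-4\eta)D\qquad\text{and}\qquad(\tfrac54-\tfrac14q-4\eta)D .$$
The larger of these is at least $(19/16-4\eta)D$. For a deterministic policy $q\in\{0,1\}$, and the larger is at least $(5/4-4\eta)D$. The least possible regret at either price is positive and below $(1+\eta)D$. Taking $\eta$ small completes the proof. ∎

## 8 Further Work

We have shown that the Gaussian autoregressive arm is not indexable when it changes slowly and the learner is patient, and that no other index avoids a constant-factor loss in regret.

The proof gives no numerical value for $\varepsilon$. The arm is indexable for $\beta<1/2$, because $Q_1$ decreases in $\lambda$ at rate at least one while $Q_0$ decreases at rate at most $\beta/(1-\beta)$. It would be useful to locate the boundary between the two regimes.

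Our counterexamples use prices far above the long-run mean, as when an arm that was once exceptionally good is declining. We do not know whether resting is monotone in the price when prices stay within a fixed number of stationary standard deviations of the mean.

Finally, we have not shown that the constants in Theorem 2 are the best possible. That theorem compares one restless arm with a safe arm, and the corresponding loss among many restless arms remains to be determined.
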